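# A Short Proof of Learnability with Tree-Structured Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadepalli and Russell (1998) proved that a Boolean function computed by a known tree of unknown gates can be learned from random examples and membership queries, provided that a suitable closure of the gate class is learnable. Their proof uses boosting to turn the gate learner into a compression algorithm, builds a consistent hypothesis by recursion on the tree, and finishes with Ockham's razor. We prove the same theorem without these three steps. One pass over the input variables makes the hidden nodes that matter observable. The gates are then learned separately, and a union bound adds their errors. The only other probabilistic tools are a symmetry argument and Markov's inequality. We also give a short proof of the companion hardness theorem for directed acyclic graphs.

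**Keywords:** tree-structured bias, read-once formulas, membership queries, justifying assignments, pac-learning

## 1. Introduction

A learner may know which quantities depend on which others without knowing the form of any dependence. When the dependencies form a tree, this knowledge is called a *tree-structured bias* (Russell, 1988). The leaves are the inputs, the root is the label, and each internal node applies an unknown function to its children. The difficulty is that examples show none of the values between the leaves and the root.

The main result of Tadepalli and Russell (1998, Theorem 4) is that membership queries remove this difficulty. If the internal functions can be learned from examples, even with some inputs negated, then the whole tree can be learned from examples and queries. The learner for the internal functions may also use queries, as long as it can handle inputs that have been fixed to 0.

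Their proof aims at a small hypothesis that agrees with an entire sample. A pac-learner promises neither perfect agreement nor a hypothesis whose size is independent of the accuracy. The proof therefore calls on Schapire's (1990) boosting-based converse to Ockham's razor, carries consistency through a recursive algorithm, and returns to prediction through the theorem of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989).

In this paper we bound the probability of a mistake on one fresh instance instead. A preliminary pass, which does not look at the tree, discards variables whose removal the examples do not notice. Each remaining internal function then presents an ordinary learning problem with a fixed distribution and exact labels. The given learner solves these problems in any order. No learning theorem is used as a black box.

Section 2 illustrates the idea. Sections 3 and 4 set up the model, and Section 5 shows how to read and set hidden nodes. Section 6 contains the algorithm and the main theorem. Section 7, which is independent of that proof, treats graphs. Sections 8 and 9 discuss earlier work and conclude.

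## 2. A Motivating Example

An alarm sounds when its power is on ($x_3$) and the house is not sealed. The hidden attribute "sealed" is the conjunction of "door shut" ($x_1$) and "window shut" ($x_2$). Suppose that the learner finds the alarm silent on 111 and sounding on 011.

Since only $x_1$ changed, the change passed through the hidden attribute. With $x_3$ held at 1, the alarm is therefore a meter for that attribute. The learner can also make this meter read 0 or 1, by copying 11 or 01 onto $x_1x_2$. It does not know whether the meter shows the attribute or its complement, so it simply learns the readings. In a deeper tree, the same two instances would serve every ancestor of $x_1$.

## 3. Prediction from Examples and Membership Queries

Let $f:\{0,1\}^n\to\{0,1\}$ be a target and $P$ an unknown distribution on its inputs. A *random example* is a pair $\langle x,f(x)\rangle$ with $x$ drawn from $P$. A *membership query* returns $f(x)$ for a chosen $x$. The *error* of a hypothesis $h$ is $\Pr_{x\sim P}[h(x)\ne f(x)]$. The *size* of $f$ in a representation language is the length of its shortest formula there.

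**Definition 1.** A language is *pwm-predictable* if some algorithm, given $n,s,\epsilon,\delta$ and both oracles, does the following for every $P$ and every target of size at most $s$. It runs in time polynomial in $n,s,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ it outputs a polynomial-time computable hypothesis of error at most $\epsilon$. If the algorithm makes no membership queries, the language is *pac-predictable*.

The size bound is an input, as it is in Tadepalli and Russell's proof (see their Definition 6 and Theorem 1). A remark in Section 6.3 covers unknown size. We cut off every learner and hypothesis at its time bound, with default output 0, so that both terminate whatever the oracles answer.

The *risk* of a learner is its expected error, that is, the probability of a mistake on a fresh instance, taken over both the run and the instance. A learner satisfying Definition 1 has risk at most $\epsilon+\delta$. Conversely, by Markov's inequality, risk at most $\epsilon\delta$ gives error at most $\epsilon$ with probability at least $1-\delta$.

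**LEMMA 1.** *Let $e_1,\dots,e_m,x$ be independent draws from $P$, and let the set $E$ be chosen independently of them. The probability that $E$ contains $x$ but no $e_j$ is at most $1/m$.*

**Proof:** For each of the $m+1$ draws, consider the event that it is the only draw in $E$. These events are disjoint and equally likely. □

The next lemma deals with a target whose output may have been complemented.

**LEMMA 2.** *Suppose that $g$ or $\neg g$ has size at most $s$ in a pac- (or pwm-) predictable language. Given $m$, $s$ and the corresponding oracles, $g$ can be learned with risk at most $2/m$, in time polynomial in $m$, $s$ and the number of inputs.*

**Proof:** Use the given learner with $\epsilon=\delta=1/(2m^2)$, so that its risk on targets of size at most $s$ is at most $1/m^2$. Run it on $g$, and return its hypothesis if that makes no mistake on $m$ fresh examples. Otherwise run it with all labels and query answers complemented, and return the complement of its hypothesis.

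By Lemma 1, the probability of returning the first hypothesis and then erring is at most $1/m$. The same bound holds for the second. If $g$ has size at most $s$, the second run takes place with probability at most $m\cdot 1/m^2$. If $\neg g$ does, the second run has risk at most $1/m^2$. □

## 4. Tree-Structured Bias

Let $T$ be a rooted tree with $N$ nodes, whose leaves are the distinct variables $x_1,\dots,x_n$. The fan-in is unrestricted. Each internal node $v$, with children $u_1,\dots,u_k$, carries an *internal function* $f_v$ from a language $\mathcal R$ and computes

$$F_v(x)=f_v\bigl(F_{u_1}(x),\dots,F_{u_k}(x)\bigr).$$

A leaf computes its variable, and the root computes the target $F$. We write $T^{\mathcal R}$ for the language of these representations, with length equal to the sum of the sizes of the $f_v$. If that length is at most $s$, then $N\le n+s$. The learner is given $T$.

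**Definition 2.** A *variable negation* of a function complements some of its inputs. A *projection* replaces some of its inputs by 0.

Under Tadepalli and Russell's length conventions, a variable negation of a $k$-input formula adds at most $k$ to its length, and a projection adds nothing. A variable negation of $f_v$, and any projection of that, thus has size at most $s+n$ in the corresponding closure of $\mathcal R$. Any polynomial bound would serve equally well.

## 5. Justifying Pairs

**Definition 3.** A *justifying pair* for a variable consists of two assignments $w^0,w^1$ that differ only in that variable and satisfy $F(w^0)=0$ and $F(w^1)=1$.

Suppose that we hold a justifying pair for each variable in a set $K$. Write $\hat x$ for $x$ with the variables outside $K$ set to 0. Call a node *active* if its subtree contains a variable of $K$, and *frozen* otherwise. For an active node $v$, choose one such variable and call its pair $w_v^0,w_v^1$. For a frozen node, let both $w_v^0$ and $w_v^1$ be the all-zero assignment $\mathbf 0$.

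Let $x_v/w$ be the assignment that agrees with $x$ on the leaves under $v$ and with $w$ elsewhere. The *probe* of $v$ is

$$p_v(x)=\begin{cases}F(x_v/w_v^0)&\text{if $v$ is active,}\\ 0&\text{if $v$ is frozen.}\end{cases}$$

Evaluating a probe takes at most one membership query. The probe of an active root is $F$. The probe of an active leaf is a known literal, namely its variable exclusive-ORed with that variable's value in $w^0$.

**LEMMA 3.** *Let $v$ be an active internal node with children $u_1,\dots,u_k$. There is a function $g_v$, equal to a variable negation of $f_v$ or to the complement of one, with the following properties.*

*(i) For every $x$, $\;p_v(\hat x)=g_v\bigl(p_{u_1}(\hat x),\dots,p_{u_k}(\hat x)\bigr)$.*

*(ii) For $y\in\{0,1\}^k$, let $x[y]$ be an assignment that agrees with $w_{u_j}^{y_j}$ under each $u_j$. Then $p_v(x[y])=g'_v(y)$, where $g'_v$ is the projection of $g_v$ that sets the frozen children to 0.*

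**Proof:** Let $u$ be any active node. Once the variables outside its subtree are fixed, $F$ depends on the others only through the bit $F_u$. So $p_u$ is a function of that bit. It is not constant, because $p_u(w_u^b)=F(w_u^b)=b$ for $b=0,1$. Hence, for some bit $\sigma_u$,

$$F_u=p_u\oplus\sigma_u .$$

For a frozen node $u$, the same equation holds with $\sigma_u=F_u(\mathbf 0)$ on all assignments that vanish under $u$. Put

$$g_v(y)=\sigma_v\oplus f_v(y_1\oplus\sigma_{u_1},\dots,y_k\oplus\sigma_{u_k}).$$

Then $p_v(z)=g_v(p_{u_1}(z),\dots,p_{u_k}(z))$ whenever $z$ vanishes under the frozen children of $v$. Taking $z=\hat x$ gives (i). Taking $z=x[y]$ gives (ii), since $p_{u_j}(x[y])$ is $y_j$ for an active child and 0 for a frozen one. □

The bits $\sigma_u$ occur only in this proof. The algorithm never needs them.

## 6. The Learning Algorithm

We assume one of two conditions:

(a) the closure of $\mathcal R$ under variable negation is pac-predictable;

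(b) the closure of $\mathcal R$ under projection and variable negation is pwm-predictable.

The algorithm has two stages and one parameter, $m=\lceil 2N/(\epsilon\delta)\rceil$.

### 6.1. Finding Justifying Pairs

Start with all variables in $K$. For $i=1,\dots,n$, do the following, with $\hat x$ referring to the current $K$.

> Draw $m$ fresh instances $x$. For each one, query $F$ at $\hat x$ and at $\hat x$ with its $i$th variable set to 0. If the two answers ever differ, store those two assignments as a justifying pair for $x_i$. Otherwise delete $x_i$ from $K$.

At the end every variable in $K$ has a justifying pair, so Section 5 applies. If $K$ is empty, output the constant $F(\mathbf 0)$ and stop.

### 6.2. Learning the Internal Functions

For each active internal node $v$, write $Y_v(x)=(p_{u_1}(\hat x),\dots,p_{u_k}(\hat x))$. Obtain a hypothesis $h_v$ from the learner of Lemma 2, with size bound $s+n$. Whenever it requests an example, draw a fresh $x$ and supply

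$$\langle Y_v(x),\,p_v(\hat x)\rangle .$$

By Lemma 3(i), these are examples of $g_v$, which is a valid target for Lemma 2 in case (a). They are also examples of $g'_v$, because the frozen coordinates of $Y_v(x)$ are 0. In case (b) we take $g'_v$ as the target, and answer a membership query $y$ with $p_v(x[y])$, which is correct by Lemma 3(ii).

Output the tree $T$ with the constant 0 at each frozen node, the literal $p_v$ at each active leaf, and $h_v$ at each active internal node.

### 6.3. Proof of Correctness

**THEOREM 1 (Tadepalli and Russell).** *Let $\mathcal R$ satisfy (a) or (b). Then $T^{\mathcal R}$ is pwm-predictable for every tree $T$, by a single algorithm that receives $T$ as input.*

**Proof:** Run the algorithm and draw a fresh instance $x$. We associate one bad event with each node.

*The bad event for leaf $i$ is that round $i$ deletes $x_i$ and this deletion changes $F(\hat x)$.* Let $E$ be the set of instances on which the two values compared in round $i$ differ. This set is determined by the earlier rounds. The bad event says that $E$ contains $x$ but none of the $m$ instances of round $i$. By Lemma 1, it has probability at most $1/m$.

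*The bad event for an internal node $v$ is that $v$ is active and $h_v(Y_v(x))\ne p_v(\hat x)$.* Condition on the first stage. The examples supplied at $v$ and the pair $\langle Y_v(x),p_v(\hat x)\rangle$ are then independent and identically distributed. By Lemma 2, the bad event has probability at most $2/m$.

Suppose that no bad event occurs. Since $\hat x=x$ initially and no deletion changes $F(\hat x)$, we have $F(\hat x)=F(x)$ at the end. By induction from the leaves, each node $v$ of the output tree takes the value $p_v(\hat x)$ on input $x$. The prediction is therefore $F(\hat x)=F(x)$. This also holds if $K$ is empty, for then $\hat x=\mathbf 0$. Thus the risk is at most $2N/m\le\epsilon\delta$, and Markov's inequality gives the required accuracy and confidence.

The first stage uses $nm$ examples and $2nm$ queries. The second runs the polynomial-time learner of Lemma 2 at most $N$ times, and each simulated oracle call costs at most one example and $n+1$ queries. The output is a tree of $N$ polynomial-time computable functions. □

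**Remark.** The usual repeat-and-test procedure (Haussler, Kearns, Littlestone, & Warmuth, 1991) dispenses with the size bound and improves the dependence on $\delta$. Put $t=\lceil\log_2(2/\delta)\rceil$ and $q_j=\lceil\epsilon^{-1}\ln(2^{j+1}t/\delta)\rceil$. In phase $j=1,2,\dots$, run the algorithm $t$ times with $s=2^j$ and $m=4Nq_j$. Test each hypothesis on $q_j$ fresh examples, and return the first that makes no mistake.

A hypothesis of error above $\epsilon$ is returned with probability at most $\sum_j te^{-\epsilon q_j}\le\delta/2$. Once $2^j$ reaches the true size, each run has risk at most $1/(2q_j)$ and passes with probability at least $1/2$. All $t$ runs of that phase fail with probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the procedure returns a hypothesis of error at most $\epsilon$ within time polynomial in $n$, the true size, $1/\epsilon$ and $\log(1/\delta)$.

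## 7. Determination Graphs

Tadepalli and Russell (1998, Theorem 5) also consider a given directed acyclic graph in place of the tree. The internal functions are AND, NOT and $\equiv$, where $\equiv$ tests whether its inputs are equal. They show that pwm-prediction is then as hard as for arbitrary Boolean formulas, even with fan-in 3 and fan-out 2, or the reverse. A naive universal circuit (cf. Valiant, 1976) proves this with both bounds lowered to 2.

**THEOREM 2.** *Pwm-prediction over a given acyclic graph of fan-in and fan-out at most 2, with internal functions from $\{\mathrm{AND},\mathrm{NOT},\equiv\}$, is at least as hard as pwm-prediction of Boolean formulas.*

**Proof:** Every formula of size at most $s$ is computed by a circuit of $r=O(s)$ NOR gates. Create nodes $c_1,\dots,c_r$, with $c_r$ as the root. For each $c_j$, and each $a$ among the inputs and $c_1,\dots,c_{j-1}$, add a *switch*: $a$ feeds two NOT nodes, and both feed one binary node. The switch outputs $\neg a$ if that node is labeled AND, and 1 if it is labeled $\equiv$. Let $c_j$ be the AND of its switches. The labels can make $c_j$ the NOR of any chosen inputs and earlier $c_i$, so the root can compute the formula.

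Replace each large AND by a binary tree of ANDs, and distribute each repeatedly used value through a binary tree of double negations. The resulting graph has fan-in and fan-out at most 2, has $O(r(n+r))$ nodes, and depends only on $n$ and $s$. A learner for it learns the formula, with examples and queries passed along unchanged. □

In the original construction, only input nodes have fan-out above 1. That property is not part of the statement of their theorem, and our graph does not have it.

## 8. Related Work

The closest work is that of Tadepalli and Russell (1998), and we know of no other proof of Theorem 1 in this generality. Several ideas used here are in their proof: reading a hidden node through a fixed context, zeroing the parts that the examples do not need, projecting away children that cannot be set, and trying both output polarities.

The proof above differs in two ways. First, the gate learners run on fixed local distributions and their risks are added. This removes boosting, the consistency invariant, the compression bound and Ockham's razor. Second, one justifying pair serves all ancestors of its variable, and its members are indexed by the value of the target. This removes the recursive search for distinguishing assignments, the preliminary rewriting of the target, and the signs carried by the algorithm. Their route has the merit of producing an explicit compression algorithm along the way, which ours does not.

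Justifying assignments come from the literature on read-once formulas (Angluin, Hellerstein, & Karpinski, 1993; Bshouty, Hancock, Hellerstein, & Karpinski, 1991). Exposing relevant variables by single-bit changes, while fixing the rest, is also standard (Blum, Hellerstein, & Littlestone, 1995). Hancock, Golea, and Marchand (1994) brought justifying assignments into the pac model to learn trees of threshold gates, including the tree itself. Section 6.1 is a version of this technique and is not claimed as new.

Bshouty, Hancock, and Hellerstein (1995, Lemma 5) prove a counterpart of Theorem 1 for exact learning, by routing counterexamples to learners at the gates. As Tadepalli and Russell explain, it requires exactly learnable gates and does not imply Theorem 1. The use of risk and the symmetry argument of Lemma 1 are familiar from Haussler, Littlestone, and Warmuth (1994). For the cryptographic hardness of the formula prediction problem in Theorem 2, see Angluin and Kharitonov (1995) and the recent account of ten Cate (2026).

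## 9. Conclusions and Future Work

Learning with a tree-structured bias comes down to one test per leaf and one ordinary learning problem per internal node. The tree is needed because each subtree communicates with the rest through a single bit, and a nonconstant function of a bit is that bit or its complement.

We have not tried to optimize the polynomial bounds, and drawing fresh examples at every node is wasteful. It would be useful to know whether an equally short analysis allows the nodes to share one small sample.

## References

Angluin, D., Hellerstein, L., & Karpinski, M. (1993). Learning read-once formulas with queries. *Journal of the ACM*, *40*(1), 185–210.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences*, *50*(2), 336–355.

Blum, A., Hellerstein, L., & Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, *50*(1), 32–40.

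Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*(4), 929–965.

Bshouty, N., Hancock, T., & Hellerstein, L. (1995). Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, *50*(3), 521–542.

Bshouty, N., Hancock, T., Hellerstein, L., & Karpinski, M. (1991). Read-once threshold formulas, justifying assignments, and generic transformations. CS-Report 8574, University of Bonn.

Hancock, T., Golea, M., & Marchand, M. (1994). Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning*, *16*, 161–183.

Haussler, D., Kearns, M., Littlestone, N., & Warmuth, M. (1991). Equivalence of models for polynomial learnability. *Information and Computation*, *95*(2), 129–161.

Haussler, D., Littlestone, N., & Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, *115*(2), 248–292.

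Russell, S. (1988). Tree-structured bias. In *Proceedings of the Seventh National Conference on Artificial Intelligence* (pp. 641–645).

Schapire, R. (1990). The strength of weak learnability. *Machine Learning*, *5*, 197–227.

Tadepalli, P., & Russell, S. (1998). Learning from examples and membership queries with structured determinations. *Machine Learning*, *32*, 245–295.

ten Cate, B. (2026). Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.

Valiant, L. (1976). Universal circuits (preliminary report). In *Proceedings of the Eighth Annual ACM Symposium on Theory of Computing* (pp. 196–203).
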